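# ALMOST EVERYWHERE CONVERGENCE OF A NONMONOTONE HYBRID METHOD FOR GENERIC TRIGONOMETRIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

The $H$-method of Gasparo combines finite difference Newton iterations with a coordinate search. It is known to converge when the Jacobian is nonsingular on a region containing a bounded initial level set. Here it is studied, in exact arithmetic and without step control, on systems of trigonometric polynomial equations, whose merit functions may have many local minimizers that are not solutions. Under a nondegeneracy and a nonresonance condition, the residual is proved to tend to zero from almost every initial guess whenever a solution exists. The conditions hold for almost all systems of any given degree, and for the lossless power flow equations of every 2-connected network with almost all data. In both cases the final convergence is quadratic. The main step shows that the coordinate search makes the Newton trial points uniformly distributed on the torus.

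*Keywords*: Nonlinear systems; hybrid methods; convergence domain; uniform distribution; power flow

## 1. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be a smooth function with Jacobian $J$. Newton-like methods for the system
$$F(x)=0 \tag{1}$$
are usually stabilized by means of the merit function
$$M(x)=\tfrac12\|F(x)\|^2 . \tag{2}$$
A critical point of $M$ that does not solve (1) will be called *spurious*. Since $\nabla M=J^TF$, the Jacobian is singular there, and the usual convergence theorems exclude such points by assuming $J$ nonsingular. Without this assumption, line-search Newton methods can stop at points that are not even critical [4,15], and safeguarded methods are only guaranteed to approach critical points.

To enlarge the convergence domain, Gasparo [8] proposed the $H$-method. It improves the method of [3] and joins a finite difference Newton method, the nonmonotone line-search of [10] and a coordinate search. Her theorem assumes that $J$ is nonsingular on a convex set containing the bounded initial level set. Her experiments suggested much greater robustness, which she attributed largely to the hybrid structure. This leaves the question of how large the convergence domain is when spurious local minimizers are present.

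Convergence from almost every point is known in other settings. Barna [2] treated Newton's method for polynomials with only real roots; see [5] for conjectured extensions to real systems in the plane. McMullen [14] excluded generally convergent rational iterations for complex polynomials of degree at least four. Positive results follow if conjugation [16] or random damping [18] is allowed. The algorithms of Hirsch and Smale [11] rely on conditions on the Jacobian. For power flow, contraction methods find the solutions with angle differences below $\pi/2$ [12]. Finally, any local method becomes global if random sampling of the whole domain is added to it [17].

In this paper we show that, for generic trigonometric systems, nothing has to be added to the $H$-method. The following results hold in every dimension and in exact arithmetic.

* Under two explicit conditions on the spurious critical points, the residual tends to zero from almost every $x_0$ if (1) is solvable. Otherwise, the limit of $M(x_k)$ is within a fixed factor of the global minimum (Theorem 3.5).
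* If in addition solutions exist and are all nonsingular, the convergence domain contains an open set of full measure and the rate is quadratic (Theorem 3.6).
* The conditions hold for almost all systems of a given degree (Theorem 4.1), and for almost all lossless power flow problems on any 2-connected network (Theorem 4.2).

We know of no published theorem of this kind for an existing deterministic Newton-like method in several variables, in the presence of spurious local minimizers.

The mechanism uses both components of the method. While the coordinate search converges to a spurious point, it exposes one more binary digit of its starting point at each halving of the mesh. The difference Jacobian becomes nearly singular, and the Newton step magnifies the remaining digits. Modulo the periods, the trial points then sample the whole domain.

Section 2 recalls the method and states the assumptions. Convergence is proved in Section 3. Section 4 verifies the assumptions for the above classes and shows that periodicity and nonresonance cannot simply be omitted. Throughout, $e_i$ is the $i$-th coordinate vector, $\|\cdot\|$ is the euclidean norm and $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$. "Almost every" refers to Lebesgue measure. A vector $v$ is *nonresonant* if $m\cdot v\ne0$ for all $m\in\mathbb Z^n\setminus\{0\}$.

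## 2. THE *H*-METHOD

Let $H(x,\rho)$ be the matrix with columns $(F(x+\rho e_i)-F(x))/\rho$, and let $H(x,0)=J(x)$. When this matrix is invertible, put
$$d(x,\rho)=-H(x,\rho)^{-1}F(x).$$
The data of the method are $x_0$, a mesh size $\varepsilon_0>0$, a number $\theta\in(0,1)$ and integers $B_\lambda,q\ge0$. The reference values are
$$R_k=\max\{M(x_{k-l}):\ 0\le l\le\min(k,q)\}.$$
An iteration is either Newton-like (*NL*) or a direct search move (*DS*).

**Iteration $k$ of the $H$-method** [8]

1. For $\rho=\varepsilon_k$ and then for $\rho=-\varepsilon_k$:
   * *NL*. If $H(x_k,\rho)$ is invertible, look for the largest $\lambda\in\{1,\frac12,\dots,2^{-B_\lambda}\}$ such that
   $$M(x_k+\lambda d(x_k,\rho))\le(1-\theta\lambda)R_k .\tag{3}$$
   If there is one, set $x_{k+1}=x_k+\lambda d(x_k,\rho)$ and $\varepsilon_{k+1}=\min\{\varepsilon_k,\|x_{k+1}-x_k\|,\|F(x_{k+1})\|\}$, and end the iteration.
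   * *DS*. Among the points $x_k+\rho e_i$, $i=1,\dots,n$, take the first with the least value of $M$. If this value is less than $M(x_k)$, call the point $x_{k+1}$, set $\varepsilon_{k+1}=\varepsilon_k$, and end the iteration.
2. Halve $\varepsilon_k$ and return to Step 1.

If $F(x_k)=0$, or if iteration $k$ never ends, we put $x_l=x_k$ for $l>k$. This is the method analysed in [8]. The step control and the failure tests of the code described there are not part of it. We write
$$\lambda_*=2^{-B_\lambda},\qquad \alpha=1-\theta\lambda_* .$$

Unless otherwise stated, $F$ is a *trigonometric system*: its components are finite real linear combinations of $\cos(m\cdot x)$ and $\sin(m\cdot x)$, $m\in\mathbb Z^n$.

At a spurious critical point $\bar x$, let $A=\nabla^2M(\bar x)$, and let $J'_w$ be the derivative of $J$ in the direction $w$. Let the columns of $N$ and $Y$ be bases of $\ker J(\bar x)$ and $\ker J(\bar x)^T$. We assume the following at every spurious critical point.

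**G1)** All principal minors of $A$ are nonzero.

**G2)** For some $w\in\mathbb R^n$, the matrix $Y^TJ'_wN$ is invertible and the vector $N(Y^TJ'_wN)^{-1}Y^TF(\bar x)$ is nonresonant.

Typically $\ker J(\bar x)$ is spanned by one vector $v$. Then we can take $N=v$ and $Y=F(\bar x)$, which gives $Y^TJ'_wN=w^TAv$. In this case, given G1), condition G2) just says that *the null vector of the Jacobian is nonresonant*. Note that every positive definite matrix satisfies G1), so spurious local minimizers are allowed.

## 3. CONVERGENCE ANALYSIS

Deleting the *NL* step leaves the *coordinate search*. When it starts from a point $x$ with mesh size $\varepsilon$, its *stage* $j\ge0$ consists of the moves of length $h_j=2^{-j}\varepsilon$. Let $y_j$ be the point where this stage ends. As long as the $H$-method accepts no *NL* iteration, it follows the coordinate search, and at the end of stage $j$ it tests the point
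$$z_j=y_j+\lambda_*d(y_j,h_j), \tag{4}$$
provided that $H(y_j,h_j)$ is invertible.

The level sets of $M$ are unbounded, so the usual lattice argument [19] does not show that a stage ends. We use recurrence instead.

**LEMMA 3.1** *Every stage of the coordinate search is finite.*

*Proof* Let $\mathcal A=\{\pm he_1,\dots,\pm he_n\}$. Suppose that $M$ decreases strictly along an infinite path whose sequence of steps is $w^*\in\mathcal A^{\mathbb N}$. On the compact space $\mathcal A^{\mathbb N}\times\mathbb T^n$ consider the continuous map
$$((w_0,w_1,\dots),y)\mapsto((w_1,w_2,\dots),y+w_0).$$
By Birkhoff's recurrence theorem [7], the orbit closure of $(w^*,0)$ contains a recurrent point $(w,y)$. Every finite initial segment of $w$ occurs as a block of $w^*$. Moreover, the sums $s_p=w_0+\dots+w_{p-1}$ tend to $0$ in $\mathbb T^n$ along some sequence $p\to\infty$.

Let $\mathcal V$ consist of the sequences $(P(s_p)-P(0))_{p\ge0}$, with $P$ in the linear span of the translates of $M$. This space has finite dimension because $M$ is a trigonometric polynomial. For each $L$, the block property gives an element of $\mathcal V$ that decreases strictly for $0\le p\le L$. Normalize these elements in any norm of $\mathcal V$ and take a limit point. It is a nonzero, nonincreasing sequence that starts at $0$ and tends to $0$ along a subsequence. This is impossible. □

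The next lemma strengthens the familiar estimate at the end of a stage [6] to a bound on the whole stage. It also covers saddle points.

**LEMMA 3.2** *Let G1) hold and let $c=\lim M(y_j)>0$. There are a spurious critical point $\bar x\in\mathbb R^n$ and a number $L$ such that, for large $j$, all points visited in stage $j$ lie within $Lh_j$ of $\bar x$.*

*Proof* No point $y_j\pm h_je_i$ improves on $y_j$, so $\nabla M(y_j)=O(h_j)$. The critical points with value $c$ are nondegenerate, hence finite in number on $\mathbb T^n$. Therefore $y_j=\bar x_j+O(h_j)$, where $\bar x_j$ is a critical point with value $c$. It suffices to bound the number of moves in a stage. Indeed, we then have $\bar x_j-\bar x_{j-1}=O(h_j)$, and $\bar x_j$ is eventually constant.

Suppose that this number tends to infinity along a subsequence of stages $j$. After translations by periods and a further extraction, $\bar x_{j-1}=\bar x$ is fixed. Write the points of stage $j$ as $\bar x+h_ju$. The first of them has $u=O(1)$, and uniformly for bounded $u$,
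$$h^{-2}\big(M(\bar x+hu)-c\big)=Q(u)+O(h),\qquad Q(u)=\tfrac12u^TAu. \tag{5}$$
A diagonal extraction gives an infinite path $u_0,u_1,\dots$ with steps $\pm e_i$ and $0\le Q(u_k)\le Q(u_0)$. Its points are distinct, because their differences are limits of nonzero integer vectors. Hence $\|u_k\|\to\infty$.

The point selected by a move is at least as good as every forward neighbour. Thus $Q(u_k+e_i)\ge0$, which gives $(Au_k)_i\ge-C$ for all $i$ and $k$, with $C$ constant. If move $k$ is backward, the same reasoning also gives $(Au_k)_i\le C$ for all $i$. Since $A$ is invertible, only finitely many moves are backward.

Consequently a limit point $w$ of $u_k/\|u_k\|$ satisfies $w\ge0$ and $Aw\ge0$ componentwise, and $w^TAw=0$. So $(Aw)_i=0$ whenever $w_i\neq0$. The principal submatrix of $A$ on the support of $w$ is then singular, contrary to G1). □

We must also know that earlier *NL* iterations cannot steer a set of initial guesses of positive measure into an exceptional position relative to the mesh. Call a *record* a finite list of operations on a pair $(x,\varepsilon)$, each of one of these forms:

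* a specified move $x^+=x\pm\varepsilon e_i$;
* a halving of $\varepsilon$;
* a step $x^+=x+\lambda d(x,\pm\varepsilon)$, with $\lambda$ and the sign specified, after which $\varepsilon$ is replaced by a specified one of $\varepsilon$, $\|x^+-x\|$, $\|F(x^+)\|$.

There are countably many records. Apply one to $(\xi,\varepsilon_0)$, ignoring all acceptance tests. The result $(X(\xi),E(\xi))$ is real analytic on the open set $O$ where the matrices used are invertible and the norms used are nonzero.

We use the following theorem of Ax [1]: *if $r\ge1$ power series $f_1,\dots,f_r\in\mathbb C[[\tau]]$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

**LEMMA 3.3** *For every record and every $\bar x\in\mathbb R^n$, the map $\varphi=(X-\bar x)/E$ has an invertible derivative almost everywhere in $O$. In particular, preimages of null sets under $\varphi$ are null.*

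*Proof* Otherwise the analytic function $\det D\varphi$ vanishes on an open set. The constant rank theorem then gives a nonconstant analytic arc $\xi(\tau)$ on which $\varphi$ is constant.

Along this arc, let $\zeta_1(\tau),\dots,\zeta_s(\tau)$ be the coordinates of all the pairs $(x,\varepsilon)$ occurring in the record, including the first and the last. Let $r\ge1$ be the dimension of their rational span modulo constants. The field
$$\mathcal K=\mathbb C(e^{\mathrm i\zeta_1},\dots,e^{\mathrm i\zeta_s})$$
has transcendence degree at most $r$.

For each pair, the entries of $F(x)$ and $F(x\pm\varepsilon e_i)$ belong to $\mathcal K$. So do those of $d(x,\pm\varepsilon)/\varepsilon$, whenever this vector is used. Starting from the constant $\varepsilon_0$, induction shows that all mesh sizes and all increments $x^+-x$ are algebraic over $\mathcal K$. Since $\varphi$ is constant, the last point $X=\bar x+E\varphi$ is algebraic over $\mathcal K$ too. Subtracting the increments, we find that every $\zeta_l$ is algebraic over $\mathcal K$.

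Hence the functions $\zeta_l$ and $e^{\mathrm i\zeta_l}$ generate a field of transcendence degree at most $r$. This contradicts Ax's theorem. □

We come to the central step. Its last part is the classical second moment argument of metric uniform distribution theory [13].

**THEOREM 3.4** *Let G1) and G2) hold. Fix a record and a spurious critical point $\bar x$. For almost every $\xi\in O$ such that the coordinate search from $(X(\xi),E(\xi))$ converges to $\bar x$, the points (4) are defined for large $j$ and are uniformly distributed in $\mathbb T^n$.*

*Proof* By Weyl's criterion, it suffices to fix $m\in\mathbb Z^n\setminus\{0\}$ and to prove that the averages of $e^{\mathrm i\,m\cdot z_j}$ tend to zero for almost every such $\xi$.

*Step 1: the scaled Newton step.* Write $\bar J=J(\bar x)$ and
$$H(\bar x+hu,h)=\bar J+hK(u,h).$$
The matrix $K$ is analytic, and $K(u,0)=J'_u+K_0$, where $K_0$ has columns $\frac12\partial_i^2F(\bar x)$. Complete $N$ to an invertible matrix $[N,\ N']$. Then
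$$H(\bar x+hu,h)\,[N,\ hN']=h\,[KN,\ \bar JN'+hKN'].$$
Let $\Delta(u,h)$ be the determinant of the last bracket. If $h\Delta\ne0$, then $H$ is invertible and
$$\Psi(u,h):=h\,d(\bar x+hu,h)=-[N,\ hN']\,[KN,\ \bar JN'+hKN']^{-1}F(\bar x+hu).$$
Thus $\Psi$ is the quotient of an analytic function by $\Delta$. For $h=0$ the numerator and denominator are polynomials in $u$. Since the columns of $\bar JN'$ are a basis of $\ker Y^T$, we have $\Delta(u,0)\ne0$ exactly when $Y^TK(u,0)N$ is invertible, and then
$$\Psi(u,0)=-N\big(Y^T(J'_u+K_0)N\big)^{-1}Y^TF(\bar x). \tag{6}$$

Take $w$ as in G2). For large $\tau$ we have $\Delta(\tau w,0)\ne0$, and $-\tau\Psi(\tau w,0)$ tends to the nonresonant vector in G2). So $m\cdot\Psi(\cdot,0)$ is not constant, and
$$g(u)=\Delta(u,0)^4\,\|\nabla_u(m\cdot\Psi)(u,0)\|^2$$
is a nonzero polynomial.

*Step 2: near ties are rare.* Let $\mathcal P$ be the finite family formed by $\Delta(\cdot,0)$, by $g$, and by the functions
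$$Q(u+p)-Q(u+p'),\qquad p,p'\in\{0,\pm e_1,\dots,\pm e_n\},\quad p\ne p'.$$
These are nonzero polynomials, since $A$ is invertible. Let $\gamma$ be twice their largest degree. For $P\in\mathcal P$ and fixed $L$, the set $\{\|u\|\le L:\ |P(u)|<j^{-\gamma}\}$ has measure $O(j^{-2})$.

Write the points of stage $j$ as $\bar x+h_ju$. The scaled points $u$ belong to $2^j\varphi(\xi)+\mathbb Z^n$, and doubling preserves the measure on $\mathbb R^n/\mathbb Z^n$. Apply the Borel–Cantelli lemma and Lemmas 3.2 and 3.3. For almost every $\xi$ under consideration, we obtain integers $L,j_0$ such that every scaled point of every stage $j\ge j_0$ satisfies
$$\|u\|\le L,\qquad |P(u)|\ge j^{-\gamma}\quad(P\in\mathcal P). \tag{7}$$
By (5), after increasing $j_0$, every comparison of values of $M$ in these stages has the same outcome as the corresponding comparison of values of $Q$.

We may also assume that $\xi$ lies in a closed dyadic cube $W\subset O$ on which $D\varphi$ is invertible. Group the points $\xi$ according to $W$, $L$, $j_0$ and the integer vector $u-2^{j_0}\varphi(\xi)$ at the start of stage $j_0$. There are countably many groups, so it suffices to treat one of them, $\mathcal G$. Below, $j$ is large and $C$ denotes constants depending on $\mathcal G$ and $m$.

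*Step 3: oscillation on small cubes.* Let $\delta_j=2^{-2j+\lceil\sqrt j\rceil}$, and let $\mathcal D_j$ be the family of dyadic subcubes of $W$ of side $\delta_j$ that meet $\mathcal G$.

Two points of $\mathcal G$ in the same $I\in\mathcal D_j$ make the same moves in stages $j_0,\dots,j$. Indeed, as long as their moves agree, their scaled points differ by $O(2^j\delta_j)=o(j^{-\gamma})$. By (7), their next comparisons agree as well.

There is therefore an integer vector $n_I$ such that, on $I\cap\mathcal G$, stage $j$ ends at the scaled point $u_j=2^j\varphi(\xi)+n_I$. Use this formula and $h_j=2^{-j}E(\xi)$ on all of $I$. By (7), both $|\Delta(u_j,h)|$ and $g(u_j)$ are at least $j^{-\gamma}/2$ on $I$, for $0\le h\le h_j$. Hence $z_j$ is defined on $I\cap\mathcal G$, and $m\cdot z_j$ extends to $I$ as
$$\psi_j=m\cdot\big(\bar x+h_ju_j+\lambda_*h_j^{-1}\Psi(u_j,h_j)\big).$$
The derivatives of $\Psi$ of order at most two are bounded by $j^C$ at these arguments. The chain rule gives
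$$\nabla\psi_j=\lambda_*4^jE^{-1}D\varphi^T\,\nabla_u(m\cdot\Psi)(u_j,0)+O(j^C2^j).$$
Using the lower bound for $g$, and differentiating once more, we get
$$j^{-C}4^j\le\|\nabla\psi_j\|\le j^C4^j,\qquad \|\nabla^2\psi_j\|\le j^C8^j\quad\text{on } I. \tag{8}$$
So $\psi_j$ differs on $I$ by $O(j^C8^j\delta_j^2)=O(j^C2^{-j+2\sqrt j})$ from an affine function whose gradient has norm at least $j^{-C}4^j$. Integrating the exponential of that affine function in its steepest coordinate, we find
$$\Big|\frac1{|I|}\int_Ie^{\mathrm i\psi_j}\,d\xi\Big|\le j^C2^{-\sqrt j}. \tag{9}$$

*Step 4: the second moment.* Let $f_j=e^{\mathrm i\psi_j}$ on the cubes of $\mathcal D_j$, and $f_j=0$ on the rest of $W$. For the finitely many $j$ not covered by Step 3, put $f_j=0$.

Let $l\le j-\sqrt j$. Each $I\in\mathcal D_j$ lies in a cube of $\mathcal D_l$. By (8), $f_l$ varies on $I$ by at most $j^C4^l\delta_j=O(j^C2^{-\sqrt j})$. Together with (9), this gives
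$$\int_Wf_j\overline{f_l}\,d\xi=O\big(j^C2^{-\sqrt j}\big).$$
These terms have a finite sum over all such pairs $(l,j)$. Only $O(T^{3/2})$ other pairs satisfy $l\le j\le T$. Therefore
$$\int_W\Big|\frac1T\sum_{j\le T}f_j\Big|^2d\xi=O(T^{-1/2}).$$
The right side is summable along $T=k^4$, so the averages tend to zero almost everywhere along this sequence. Since $|f_j|\le1$ and $(k+1)^4/k^4\to1$, they do so along all $T$. Almost everywhere on $\mathcal G$ we have $f_j=e^{\mathrm i\,m\cdot z_j}$ for large $j$, and the proof is complete. □

The global convergence theorem follows.

**THEOREM 3.5** *Let $F$ be a trigonometric system satisfying G1) and G2), and fix any $\varepsilon_0,\theta,B_\lambda,q$. For almost every $x_0$, the $H$-method generates a sequence such that $M(x_k)$ converges and*
$$\lim_{k\to\infty}M(x_k)\le\alpha^{-1}\min_{\mathbb R^n}M .$$
*In particular, if (1) has a solution, then $F(x_k)\to0$ for almost every $x_0$.*

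*Proof* There are countably many records and, by G1), countably many spurious critical points. Take $x_0$ outside all the corresponding null sets of Theorem 3.4. We may assume that no iterate solves (1).

The sequence $R_k$ is nonincreasing. If iteration $k$ is of type *NL*, then $M(x_l)\le\alpha R_k$ for all $l>k$, and so $R_{k+q+1}\le\alpha R_k$. Infinitely many *NL* iterations thus imply $M(x_k)\to0$.

Otherwise the method eventually follows the coordinate search from $(X(x_0),E(x_0))$, for some record with $x_0\in O$. Then $M(x_k)$ eventually decreases to a limit $c$. Suppose that $\alpha c>\min M$. By Lemmas 3.1 and 3.2, the search converges to a spurious critical point. By Theorem 3.4, some $z_j$ lies in the nonempty open periodic set $\{M<\alpha c\}$. At that moment $R_k\ge M(y_j)\ge c$, so (3) holds with $\lambda=\lambda_*$. A further *NL* iteration is accepted, which is a contradiction. □

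For the values $\theta=0.025$ and $B_\lambda=3$ used in [8], the factor $\alpha^{-1}$ is less than $1.004$. The next theorem adds the local rate by the usual argument, as in [3,8].

**THEOREM 3.6** *Under the assumptions of Theorem 3.5, let (1) be solvable and let $J$ be nonsingular at every solution. Then, for all $x_0$ in an open set of full measure, the $H$-method either reaches a solution or converges to one Q-quadratically.*

*Proof* If $\|F(x)\|$ and $\rho$ are small, then $x$ is near a solution, $H(x,\rho)^{-1}$ is uniformly bounded, and
$$\|F(x+d(x,\rho))\|\le C\,(|\rho|+\|F(x)\|)\,\|F(x)\|. \tag{10}$$
Take $x_0$ such that $F(x_k)\to0$ and no iterate is a solution. If there were only finitely many *NL* iterations, then Lemma 3.1 and (10) would make the full step acceptable at $(y_j,h_j)$ for large $j$. So there are infinitely many.

After each of them, $\varepsilon_k\le\|F(x_k)\|$. By (10), there is $\delta>0$ such that, once $\varepsilon_k\le\|F(x_k)\|<\delta$, all later iterations are full *NL* steps and $\|F(x_{k+1})\|\le2C\|F(x_k)\|^2\le\frac12\|F(x_k)\|$. The steps are $O(\|F(x_k)\|)$. Hence $x_k$ converges to a solution, Q-quadratically because that solution is nonsingular.

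It remains to prove openness. After a given record, each test of the method depends on the signs of finitely many analytic functions of $x_0$. Such signs are locally constant outside a null set. So, for almost every $x_0$, each finite part of the run has the same record for all nearby initial guesses. Reaching a solution, or making an *NL* step into $\{\|F\|<\delta\}$, therefore persists near $x_0$. □

We can also estimate how long a spurious minimizer delays the method when the mesh is fine. Let $\bar x$ be a spurious critical point with $A$ positive definite, and let $\ker J(\bar x)$ be spanned by a nonresonant vector $v$. Put
$$a=Av,\qquad a_0=\tfrac12\sum_iv_i\,F(\bar x)^T\partial_i^2F(\bar x),$$
and let $\mu$ be the fraction of the volume of $\mathbb T^n$ on which $M<\alpha M(\bar x)$.

**THEOREM 3.7** *In this situation, suppose that no odd multiple of $a_0$ belongs to $a\cdot\mathbb Z^n$. Let $x_0=\bar x+\varepsilon_0u$, where $u$ is random with a fixed density. For each fixed $k$, the probability that the mesh is halved $k$ times before any NL iteration is accepted has upper limit at most $(1-\mu)^k$ as $\varepsilon_0\to0$.*

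*Proof* Formula (6) becomes $\Psi(u,0)=-\|F(\bar x)\|^2v/(a\cdot u+a_0)$. For almost every $u$, this denominator does not vanish on the lattices $2^ju+\mathbb Z^n$, and $Q$ has no ties on any of them. The coordinate search for $Q$ has finite stages because $A$ is positive definite.

By (5), on a small ball around such a point and for small $\varepsilon_0$, the first $k$ stages for $M$ consist of fixed moves. They end at scaled points $2^ju+n_j$, with $n_j\in\mathbb Z^n$. For integer vectors $m_0,\dots,m_{k-1}$, not all zero, we have on this ball
$$\sum_jm_j\cdot z_j=\varepsilon_0^{-1}\Phi(u)+\Phi_1(u)+o(1),\qquad \Phi(u)=-\lambda_*\|F(\bar x)\|^2\sum_j\frac{m_j\cdot v}{a\cdot u+c_j}.$$
Here $\Phi_1$ is continuous and $c_j=2^{-j}(a\cdot n_j+a_0)$.

The $c_j$ are distinct, since $c_l=c_j$ with $l<j$ would put $(2^{j-l}-1)a_0$ in $a\cdot\mathbb Z^n$. So $\Phi$ is a nonconstant analytic function, and it maps densities to densities. By the Riemann–Lebesgue lemma, the contribution of any measurable part of the ball to the expectation of $\exp(\mathrm i\sum m_j\cdot z_j)$ tends to zero.

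Countably many such balls cover almost all $u$. Hence $(z_0,\dots,z_{k-1})$ converges in law to $k$ independent uniform points of $\mathbb T^n$. With probability tending to one, the reference values in these stages are at least $M(\bar x)$. In that case, rejection of all *NL* iterations forces every $z_j$ into the closed set $\{M\ge\alpha M(\bar x)\}$, whose relative volume is $1-\mu$. □

## 4. CLASSES OF SYSTEMS

Let $\mathcal T_D$ be the space of real trigonometric polynomials of degree at most $D$ in each variable.

**THEOREM 4.1** *(a) For every $D\ge1$, almost every $F\in\mathcal T_D^{\,n}$ satisfies G1) and G2) and has only nonsingular solutions.*

*(b) For every trigonometric system $F_0$ and almost every matrix function $S\in\mathcal T_1^{\,n\times n}$, the system $F=SF_0$ satisfies G1) and G2).*

*Proof* Describe a 2-jet by the value $f$, the Jacobian $J$ and the Hessians $F_1'',\dots,F_n''$. The jets of spurious critical points form the manifold $\Sigma=\{f\ne0,\ J^Tf=0\}$, of codimension $n$. Let $\Sigma'\subset\Sigma$ be the subset where a principal minor of $J^TJ+\sum f_iF_i''$ vanishes, or where $m^T\operatorname{adj}J=0$ for some $m\in\mathbb Z^n\setminus\{0\}$.

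For fixed $f$, the fibre of $\Sigma$ is a linear space, and each of these countably many conditions defines a proper algebraic subset of it. For the minors, vary the Hessians. For the last condition, take $J$ with range $f^\perp$ and kernel $\mathbb Rm$. Thus $\Sigma'$ is null in $\Sigma$. Outside $\Sigma'$, G1) holds and $J$ has rank $n-1$ with a nonresonant null vector, so G2) holds too.

The functions $1,\cos t,\sin t$ realize every 2-jet in one variable at every point, and their products do so in $n$ variables. Hence the map sending $(F,x)$ to the 2-jet of $F$ at $x$ is a submersion. The preimage of $\Sigma$ is a manifold of the same dimension as $\mathcal T_D^{\,n}$, and the preimage of $\Sigma'$ is null in it. Its projection on $\mathcal T_D^{\,n}$ is therefore null. Sard's theorem, applied by varying the constant term of $F$, gives nonsingularity of the solutions. This proves (a).

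For (b), use the same argument on the open set where $F_0(x)\ne0$. At such a point, the linear map from $S$ to the 2-jet of $SF_0$ is onto. □

If $S$ is close to the identity, then $SF_0$ and $F_0$ have the same solutions. So *every* solvable trigonometric system, even one with singular or nonisolated solutions, is covered by Theorem 3.5 after almost any small reweighting of this form.

Systems met in applications are sparse and need a separate argument. Let $\Gamma$ be a simple graph with vertices $0,\dots,n$ and edge set $\mathcal E$. Assign the angle $0$ to vertex $0$, and let the components of $x$ be the other angles. Orient the edges, and let $a_e\in\mathbb Z^n$ be such that $a_e\cdot x$ is the angle difference along $e$. The lossless power flow equations with fixed voltage magnitudes, which also describe phase locking in the Kuramoto model [12], are
$$F(x)=\sum_{e\in\mathcal E}b_e\sin(a_e\cdot x)\,a_e-p=0. \tag{11}$$

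**THEOREM 4.2** *Let $\Gamma$ be 2-connected, with $n\ge2$. For almost every $(b,p)$, system (11) satisfies G1) and G2) and has only nonsingular solutions. Hence, if it is solvable, the conclusion of Theorem 3.6 holds.*

*Proof* Sard's theorem gives nonsingularity of the solutions. Put $\Lambda(\omega)=\sum\omega_ea_ea_e^T$. Spurious critical points correspond to triples $(x,f,b)$ such that
$$f\ne0,\qquad \sum_eb_e\cos(a_e\cdot x)\,(a_e\cdot f)\,a_e=0, \tag{12}$$
with $p$ determined by $F(x)=f$. We may disregard any family of triples whose image in the space of $(b,p)$, of dimension $n+|\mathcal E|$, is null.

Split $\mathcal E$ into the set $\mathcal E_1$ where $a_e\cdot f=0$, the set $\mathcal E_2$ of remaining edges where $\cos(a_e\cdot x)=0$, and the rest $\mathcal E_3$. Let $r_l$ be the rank of the vectors $a_e$, $e\in\mathcal E_l$. For a fixed partition, $f$ obeys $r_1$ linear conditions, $x$ lies in countably many affine spaces of codimension $r_2$, and (12) imposes $r_3$ linear conditions on $b$. So these triples lie in countably many manifolds of dimension
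$$2n+|\mathcal E|-r_1-r_2-r_3 .$$

Any two edges of a 2-connected graph lie on a common cycle [20]. Hence, for any partition of $\mathcal E$ into two nonempty parts, the spans of the corresponding vectors meet nontrivially, and their ranks add up to more than $n$. We can therefore disregard all partitions with at least two nonempty parts. Since $f\ne0$ excludes $\mathcal E_1=\mathcal E$, two cases remain.

*Case $\mathcal E_2=\mathcal E$.* Here $x$ lies in a discrete set independent of $(b,p)$, and $J(x)=0$. Fix $x$, use $(b,f)$ as linear coordinates in place of $(b,p)$, and put $s_e=\sin(a_e\cdot x)=\pm1$. Then
$$J'_w=-\sum_eb_es_e(a_e\cdot w)\,a_ea_e^T,\qquad A=J'_f .$$
Fix $w$ with all $a_e\cdot w\ne0$. For $f=w$ and $b_e=-s_e\,a_e\cdot w$, both matrices are positive definite. So $\det J'_w$ and the principal minors of $A$ are nonzero polynomials in $(b,f)$. Also, whenever $J'_w$ is invertible, $(J'_w)^{-1}f$ is nonresonant for almost every $f$. Thus G1) and G2) hold almost everywhere.

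*Case $\mathcal E_3=\mathcal E$.* Put $\omega_e=b_e\cos(a_e\cdot x)$ and $t_e=a_e\cdot f$. The triples form a manifold of dimension $n+|\mathcal E|$, described by $x$, $f$ and $\omega\in\Omega_f=\{\omega:\Lambda(\omega)f=0\}$. On it,
$$J=\Lambda(\omega),\qquad A=\Lambda(\omega)^2-\sum_e\omega_et_e\tan(a_e\cdot x)\,a_ea_e^T .$$
By Fubini's theorem, it suffices to fix a nonresonant $f$ and to show that $J$ has rank $n-1$ and G1) holds for almost all $(\omega,x)$.

Each oriented cycle gives an element of $\Omega_f$, equal to $\pm1/t_e$ on the cycle and to zero elsewhere. We first use these elements to find $\omega\in\Omega_f$ with $\operatorname{rank}\Lambda(\omega)=n-1$. This is the one-dimensional case of a known fact on stress matrices [9], and we include a proof.

Extend $f$ by zero at vertex $0$. Its $n+1$ values are distinct. The graph can be built from one edge by repeatedly adding a path with distinct old endpoints and new interior vertices [20]. We maintain weights whose full weighted Laplacian, on the current vertex set, has kernel $\operatorname{span}(\mathbf 1,f)$. For the first edge, the weight zero will do, and paths without interior vertices also receive weight zero.

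When a path with interior vertex set $I$ is added, the kernel of the old Laplacian becomes $\operatorname{span}(\mathbf 1,f)\oplus\mathbb R^I$. Close the path to a cycle through the old graph, and let $\omega'$ be the corresponding weights. Their Laplacian annihilates $\mathbf 1$ and $f$. With the edges oriented along the path, its $I\times I$ block has determinant
$$\Big(\prod_{e\in\text{path}}t_e^{-1}\Big)\sum_{e\in\text{path}}t_e\ne0,$$
since $f$ differs at the endpoints. Adding a small nonzero multiple of $\omega'$ thus restores the kernel $\operatorname{span}(\mathbf 1,f)$.

At the end, $\ker\Lambda(\omega)=\mathbb Rf$. Since rank is detected by minors, the same holds for almost every $\omega\in\Omega_f$.

It remains to check G1) for such $\omega$. Each minor of $A$ becomes analytic in $x\in\mathbb R^n$ after multiplication by a power of $\prod\cos(a_e\cdot x)$, so we need only show that it does not vanish identically. At $x=0$ we have $A=\Lambda(\omega)^2$. Its proper principal minors are positive, because $f$ has no zero component. Its adjugate is a positive multiple of $ff^T$, so the gradient of $\det A$ at $x=0$ is a nonzero multiple of
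$$\sum_e\omega_et_e^3a_e .$$
For the weights of a cycle, this sum vanishes only if $t_e^2$ is constant on the cycle, which nonresonance excludes. Being linear in $\omega$, the sum is nonzero for almost every $\omega\in\Omega_f$. □

Two observations mark the limits of these results. Both hold for every memory $q$.

**Nonresonance cannot be omitted.** Consider
$$F(s,t)=(\cos s+2+2\cos t,\ \ 4\sin t),$$
which has the nonsingular solution $(\pi/2,\pi)$. We have $M_s=-F_1\sin s$ and $M_t=(16\cos t-2F_1)\sin t$. The spurious critical points have $\sin s=0$ and diagonal nonsingular Hessians, so G1) holds. Their Jacobians annihilate $e_1$, and at $(\pi,0)$ this resonant vector spans the kernel.

If $\varepsilon_0\le\frac14$, the $H$-method never leaves the strip $|t|\le\frac14$, where $F_1>2$. Indeed, $M$ is even in $t$ and increases with $|t|$ for $|t|\le\frac12$, so a *DS* move cannot increase $|t|$. An *NL* step replaces $t$ by $t-\lambda\sin t/\cos\zeta$ with $|\zeta|\le\frac12$, which does not increase $|t|$ either.

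The point $(\pi,0)$ is a nondegenerate spurious minimizer, so it persists under small perturbations of the coefficients, as does the solution. Nevertheless, by Theorems 3.6 and 4.1, almost every such perturbation in $\mathcal T_1^{\,2}$ has a convergence domain of full measure.

**Periodicity cannot be omitted.** Let $F$ be any $C^1$ function with $M(x)\to\infty$ as $\|x\|\to\infty$, and let $\bar x$ be a spurious strict local minimizer. From $F^THd=-\|F\|^2$ we get
$$\|d(x,\rho)\|\ge\|F(x)\|^2/\|H(x,\rho)^TF(x)\|\to\infty\qquad\text{as }(x,\rho)\to(\bar x,0).$$
For $x_0$ near $\bar x$ and small $\varepsilon_0$, the *DS* moves remain in a small ball around $\bar x$, because they are short and decrease $M$. All *NL* trial points then lie outside the bounded initial level set and are rejected. The method is trapped.

## 5. CONCLUSIONS AND PERSPECTIVES

For solvable generic trigonometric systems, including the power flow equations (11) on 2-connected networks, the convergence domain of the $H$-method has full measure. Spurious local minimizers can delay the method, but they stop it only on a null set of initial guesses. The result supports the importance that [8] attaches to the hybrid structure: the coordinate search keeps the method running near a singularity, and the Newton step turns its small moves into a global search. Nonmonotonicity is not needed for this effect, since the theorems include $q=0$.

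The results concern exact arithmetic and give no bound on the total work. The volume $\mu$ in Theorem 3.7 can be very small in high dimension, whereas a code can halve the mesh only a limited number of times. The escape also relies on very long Newton steps, which a step control suppresses. For periodic problems, this suggests reducing a long step modulo the periods instead of shortening it.

It remains open whether G1) can be removed, whether the theorems extend to all analytic periodic systems satisfying G1) and G2), and whether the expected total number of iterations from a uniformly distributed initial guess is finite.

## *References*

[1] Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.*, **93**, 252–268.

[2] Barna, B. (1953). Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen I. *Publ. Math. Debrecen*, **3**, 109–118.

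[3] Bellavia, S., Gasparo, M. G. and Macconi, M. (1996). A switching-method for nonlinear systems. *J. Comput. Appl. Math.*, **71**, 83–93.

[4] Byrd, R. H., Marazzi, M. and Nocedal, J. (2004). On the convergence of Newton iterations to non-stationary points. *Math. Programming*, **99**, 127–148.

[5] De Leo, R. (2018). "Simple dynamics" conjectures for some real Newton maps on the plane. arXiv:1812.00270.

[6] Dolan, E. D., Lewis, R. M. and Torczon, V. (2003). On the local convergence of pattern search. *SIAM J. Optim.*, **14**, 567–583.

[7] Furstenberg, H. (1981). *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton University Press.

[8] Gasparo, M. G. (2000). A nonmonotone hybrid method for nonlinear systems. *Optim. Methods Softw.*, **13**, 79–94.

[9] Gortler, S. J., Healy, A. D. and Thurston, D. P. (2010). Characterizing generic global rigidity. *Amer. J. Math.*, **132**, 897–939.

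[10] Grippo, L., Lampariello, F. and Lucidi, S. (1986). A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.*, **23**, 707–716.

[11] Hirsch, M. W. and Smale, S. (1979). On algorithms for solving $f(x)=0$. *Comm. Pure Appl. Math.*, **32**, 281–312.

[12] Jafarpour, S., Huang, E. Y., Smith, K. D. and Bullo, F. (2022). Flow and elastic networks on the $n$-torus: geometry, analysis, and computation. *SIAM Review*, **64**, 59–104.

[13] Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*. Wiley, New York.

[14] McMullen, C. (1987). Families of rational maps and iterative root-finding algorithms. *Ann. of Math.*, **125**, 467–493.

[15] Powell, M. J. D. (1970). A hybrid method for nonlinear equations. In: P. Rabinowitz, ed., *Numerical Methods for Nonlinear Algebraic Equations*, Gordon and Breach, London, 87–114.

[16] Shub, M. and Smale, S. (1986). On the existence of generally convergent algorithms. *J. Complexity*, **2**, 2–11.

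[17] Solis, F. J. and Wets, R. J.-B. (1981). Minimization by random search techniques. *Math. Oper. Res.*, **6**, 19–30.

[18] Sumi, H. (2021). Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods. *Comm. Math. Phys.*, **384**, 1513–1583.

[19] Torczon, V. (1997). On the convergence of pattern search algorithms. *SIAM J. Optim.*, **7**, 1–25.

[20] Whitney, H. (1932). Non-separable and planar graphs. *Trans. Amer. Math. Soc.*, **34**, 339–362.
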